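# Boosting $k$-NN in fewer than $1/\gamma^2$ rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** A leveraged $k$-nearest neighbors ($k$-NN) rule lets each neighbor vote with a learned coefficient. Piro, Nock, Nielsen and Barlaud fit such rules with a boosting algorithm, UNN, whose training error is at most $\exp(-2\eta\gamma^2\tau)$ after $\tau$ rounds of edge $\gamma$ and coverage $\eta$. The resulting $1/\gamma^2$ rounds cannot be avoided for arbitrary weak classifiers. Faster boosters are known for simple weak classifiers, but they give up the weighted vote.

In this paper, we show that for observations in $\mathbb R^d$ the right exponent is $2d/(d+1)$ instead of $2$. We propose a corrective version of UNN, called CUNN, which outputs the same kind of rule under the same assumption. It keeps the original guarantee, and its error also decays exponentially at rate $(\eta\gamma)^{2d/(d+1)}$ per round, up to a logarithmic factor. With capped weights, it further exploits the ratio between $k$ and the sample size $m$.

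We also construct datasets on which no leveraged rule does substantially better. In particular, at the average coverage $\eta\asymp k/m$, the number of rounds needed to reach a small constant error is $\Theta_d(\eta^{-1}\gamma^{-2d/(d+1)})$.

# 1 Introduction

## 1.1 Leveraged nearest neighbors

We study how many weak prototypes a booster must request in order to fit a nearest neighbors classifier. In the framework of Piro et al (2010), each training example is a weak classifier, which votes on the examples that have it as a neighbor and abstains elsewhere. At each round an oracle proposes one prototype, and UNN adjusts its coefficient.

Their quantitative guarantee (Theorem 2 there) rests on a *weak index assumption*. The proposed prototype must vote on a fraction $\eta$ of the current weight, with an accuracy that differs from $1/2$ by at least $\gamma$. Error $\varepsilon$ is then reached after

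$$\frac{\log(1/\varepsilon)}{2\eta\gamma^2}\tag{1}$$

such rounds. The proof is that of Schapire and Singer (1999) for abstaining classifiers. It does not use the fact that neighborhoods are balls.

## 1.2 The number of boosting rounds

Four lines of work bear on (1):

- later analyses of UNN and AdaBoost;
- corrective boosting;
- boosting of simple weak classifiers;
- sparse and greedy approximation.

D'Ambrosio et al (2012) and Nock et al (2015) obtained rates for boosted nearest neighbors with other surrogate losses. Telgarsky (2012) and Mukherjee et al (2013) bounded the excess surrogate risk of boosting without weak learning. These results do not lower the exponent of $\gamma$. Indeed, Freund (1995) showed that $\Omega(\gamma^{-2}\log(1/\varepsilon))$ rounds are necessary when the weak classifiers are unrestricted.

Corrective boosters readjust the coefficients of all the classifiers received so far (Warmuth et al, 2006), possibly under a cap on the example weights (Warmuth et al, 2008). We borrow both devices. Their known round bounds are again quadratic in $1/\gamma$.

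Alon et al (2021) went below this barrier for base classes of bounded VC dimension, with $O(\gamma^{-1}\log m)$ rounds. However, their final classifier is a general function of the weak predictions, so it is not a leveraged $k$-NN rule. They also found the exponent $2d/(d+1)$ in a different problem: how large a point set can be if all its labelings are weakly learnable by halfspaces.

Finally, discrepancy theory compresses a vote of margin $\gamma$ to about $\gamma^{-2d/(d+1)}$ terms (Matoušek et al, 1993), but only after the vote has been found. The closest algorithmic result is that of Siegel and Xu (2022), who showed that the orthogonal greedy algorithm is faster on dictionaries of small metric entropy. Their analysis takes place in one fixed Hilbert norm and gives polynomial decay. Exponential decay, as in (1), requires weights that keep concentrating on fewer examples, so that no fixed norm is available.

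We overcome this difficulty by showing that the weight vectors of many consecutive rounds lie below a single vector of bounded mass. Under this vector, most new prototypes are close to an old one, and the difference of the two is a much better weak classifier than either. To our knowledge, this gives the first bound for a weighted vote that has the optimal exponent $2d/(d+1)$ together with a logarithmic dependence on $1/\varepsilon$.

## 1.3 Overview of the paper

Sections 2.1–2.3 set up the problem and introduce the leveraging of pairs. Sec. 2.4 describes CUNN. Sec. 2.5 states its guarantees, first for smooth surrogates and then for the exponential one. Sec. 3 gives matching lower bounds, and Sec. 4 lists what remains open. Complete proofs are gathered in the Appendix (Sec. 5).

# 2 Method

## 2.1 Problem statement and notation

The training set consists of $m$ examples $(o_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, and $1\le k<m$. We assume that the Euclidean distances from each observation to the others are positive and distinct. With more than two classes, our results apply to each one-versus-all problem, $y_i$ being the sign of the membership. The empirical risk of Piro et al (2010) is an average over these problems.

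Let $B_i$ be the smallest closed ball centered at $o_i$ that contains $k$ other observations. The *reciprocal neighborhood* of prototype $j$ is

$$A_j\doteq\{i\ne j: o_j\in B_i\}.$$

A *leveraged rule* $\alpha\in\mathbb R^m$ scores a query by summing $\alpha_j$ over its $k$ nearest neighbors. (We absorb the label of $j$ into $\alpha_j$.) Let $r_j\in\mathbb R^m$ have entries $y_i$ on $A_j$ and $0$ elsewhere. The margins and the training error of the rule are

$$z\doteq\sum_j\alpha_jr_j,\qquad \mathrm{err}(\alpha)\doteq\frac1m\,|\{i:z_i\le0\}|.$$

Note that a null score counts as a mistake.

For nonnegative weights $w$ we write $w(A)=\sum_{i\in A}w_i$. In this notation, the weak index assumption on an index $j$ reads

$$(\mathbf{WIA})\qquad |\langle w,r_j\rangle|\ge2\gamma\,w(A_j),\qquad w(A_j)\ge\eta\|w\|_1 .$$

Our upper bounds need less. We say that $j$ has *advantage* $\theta>0$ if

$$|\langle w,r_j\rangle|\ge2\theta\|w\|_1. \tag{2}$$

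Thus the **WIA** implies advantage $\theta=\eta\gamma$.

Throughout, $c_d$ and $C_d$ are positive constants that depend only on $d$ and may change from line to line. We use a classical fact (Stone, 1977; Miller et al, 1997):

$$\text{every point of }\mathbb R^d\text{ lies in at most }C_dk\text{ of the balls }B_i.\tag{3}$$

Under any weights, the coverage $w(A_j)/\|w\|_1$ has average $k/m$ over $j$. Under uniform weights it never exceeds $C_dk/m$, by (3). Hence $\eta\asymp k/m$ is the natural scale of coverage.

## 2.2 Surrogate risks and their weights

We consider two kinds of objective $G(\alpha)$. Each comes with boosting weights $w$, which are shown to the oracle, and *curvature weights* $\mu$, which set the step length.

*Smooth surrogates.* Let $\psi\ge0$ be convex and nonincreasing, with $\psi'(0)<0$ and $\psi'$ Lipschitz with constant $\beta$. The logistic loss is an example. We set

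$$G(\alpha)\doteq\frac1m\sum_i\psi(z_i),\qquad w_i\doteq-\frac{\psi'(z_i)}m,\qquad\mu_i\doteq\frac\beta m.\tag{4}$$

*Capped exponential surrogate.* Fix a target error $\varepsilon\in[1/m,1/2]$. Let $\Delta_\varepsilon$ be the set of probability vectors whose entries are at most $1/(\varepsilon m)$. Following Warmuth et al (2008), we set

$$G(\alpha)\doteq\max_{q\in\Delta_\varepsilon}V(q,z),\qquad V(q,z)\doteq-\langle q,z\rangle-\sum_iq_i\log(mq_i).\tag{5}$$

Both $w$ and $\mu$ are the maximizer, that is $w_i=\min\{1/(\varepsilon m),e^{-z_i}/Z\}$ for a normalizing $Z$.

When $\varepsilon=1/m$ the cap is inactive. Then $G=\log(\frac1m\sum_ie^{-z_i})$, and $w$ is the usual weight vector of UNN, normalized. In all cases $G(0)=0$ and

$$G(\alpha)<\log\varepsilon\ \Longrightarrow\ \mathrm{err}(\alpha)<\varepsilon.\tag{6}$$

Indeed, if there are at least $\varepsilon m$ mistakes, the uniform distribution on them belongs to $\Delta_\varepsilon$ and has $V\ge\log\varepsilon$.

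## 2.3 Leveraging pairs of prototypes

The difference $r_j-r_l$ has entries in $\{-1,0,1\}$ and is supported on the symmetric difference $A_j\triangle A_l$. It can therefore be leveraged like a single prototype. For a nonzero $v$ of the form $r_j$ or $r_j-r_l$, let

$$\delta(v)\doteq\frac{\langle w,v\rangle}{\mu(\operatorname{supp}v)},\qquad \mathrm{gain}(v)\doteq\frac{\langle w,v\rangle^2}{2\mu(\operatorname{supp}v)},$$

and set both to zero if $v=0$. A *step along* $v$ adds $\delta(v)$ to $\alpha_j$ and, in the case of a pair, subtracts it from $\alpha_l$. For (5) this is the gentle step of Friedman et al (2000), which is always finite.

**Lemma 1** *A step along $v$ lowers $G$ by at least $\mathrm{gain}(v)$. Moreover, for objective (5), the weights $w,w'$ of any two rules $\alpha,\alpha'$ satisfy*

$$\|\sqrt w-\sqrt{w'}\|_2^2\le G(\alpha)+G(\alpha')-2G\Big(\frac{\alpha+\alpha'}2\Big),\tag{7}$$

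*where square roots are taken entrywise.* (proof in Appendix)

If $j$ is correlated with the labels and $l$ is not, the gain of the pair is inversely proportional to $\mu(A_j\triangle A_l)$. The next lemma says that close pairs cannot be avoided. It is the only place where the upper bounds use geometry beyond (3).

**Lemma 2** *Let $\nu$ be nonnegative weights of total at most $M$, such that $\nu(\{i:x\in B_i\})\le H$ for all $x\in\mathbb R^d$. Let $j_1,\dots,j_n$ be any indices, and put $A_{j_0}\doteq\emptyset$. Then at least $n/2$ values of $b\in\{1,\dots,n\}$ satisfy*

$$\min_{0\le a<b}\nu(A_{j_b}\triangle A_{j_a})\le C_d\Big(\frac{MH^{d-1}}n\Big)^{1/d}.$$

(proof in Appendix)

## 2.4 CUNN: learning the leveraging coefficients

CUNN is shown in Alg. 1. As in UNN, each round makes one call to the weak index chooser WIC, which may be adversarial.

---

**Algorithm 1:** Corrective UNN, CUNN$(G,\xi)$

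**Input:** a training set, an objective (4) or (5), a tolerance $\xi>0$.

Let $\alpha\leftarrow0$, $\alpha^0\leftarrow0$ and $\mathcal J\leftarrow\emptyset$. Recompute $w$ and $\mu$ after every change of $\alpha$. With objective (5), halt as soon as $G(\alpha)<\log\varepsilon$.

**for** $t=1,2,\dots,T$ **do**

- **[I.0]** Let $j\leftarrow\mathrm{WIC}(w)$.
- **[I.1]** Step along the vector of largest gain among $r_j$ and the $r_j-r_l$, $l\in\mathcal J$. Add $j$ to $\mathcal J$.
- **[I.2]** Repeat the following moves until neither applies:
  - **(a)** if $\mathrm{gain}(r_l)>\xi$ for some $l\in\mathcal J$, step along $r_l$;
  - **(b)** if $G((\alpha+\alpha^a)/2)<G(\alpha)-\xi$ for some $a<t$, let $\alpha\leftarrow(\alpha+\alpha^a)/2$.
- **[I.3]** Let $\alpha^t\leftarrow\alpha$.

**Output:** the leveraged rule $\alpha$.

---

Move (a) decorrelates the old prototypes, so that a pair inherits the correlation of its new member. Move (b), through (7), prevents the weights from drifting far unless the objective pays for it.

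Each move in **[I.2]** lowers $G$ by more than $\xi$. The whole run therefore contains at most $\psi(0)/\xi$ such moves for (4), and at most $1+\log(1/\varepsilon)/\xi$ for (5). They use no oracle call and no new prototype, so $\alpha^t$ has at most $t$ nonzero coefficients. Our bounds concern rounds and nonzero coefficients. We do not claim a saving in arithmetic operations.

## 2.5 Properties of CUNN

We now state two upper bounds. A round is said to have advantage $\theta$ if its index satisfies (2) for the weights shown in **[I.0]**. The first theorem covers all smooth surrogates. Its curvature weights are fixed, and it can be seen as a nearest neighbors counterpart of the result of Siegel and Xu (2022).

**Theorem 1** *Let $\varepsilon\in(0,1]$ and $s\doteq\theta\varepsilon|\psi'(0)|$. Run CUNN with objective (4) and $\xi\le s^2/(2\beta)$. If $\alpha^0,\dots,\alpha^{T-1}$ all have error at least $\varepsilon$, then at most*

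$$C_d\Big(\frac km\Big)^{\frac{d-1}{d+1}}\Big(\frac{\beta\psi(0)}{s^2}\Big)^{\frac d{d+1}}$$

*of the first $T$ rounds have advantage $\theta$.* (proof in Appendix)

Under the **WIA** with $\eta\asymp k/m$, any fixed error is thus reached within $O(\eta^{-1}\gamma^{-2d/(d+1)})$ rounds, however small $k/m$ is. The second theorem is our main result. It restores exponential decay.

**Theorem 2** *Run CUNN with objective (5) and $\xi\le\theta^2/2$, where $0<\theta\le1/2$. Let $\lambda\doteq\min\{1,k/(\varepsilon m)\}$.*

*(i) CUNN completes at most*

$$C_d\,\lambda^{\frac{d-1}{d+1}}\;\theta^{-\frac{2d}{d+1}}\Big(\log\frac1\theta\Big)^{\frac2{d+1}}\log\frac1\varepsilon\tag{8}$$

*rounds of advantage $\theta$ without halting. When it halts, its error is below $\varepsilon$.*

*(ii) Take $\varepsilon=1/m$, that is, the plain exponential loss, and $\theta=\eta\gamma$. If the **WIA** holds in $\tau$ rounds, then*

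$$\mathrm{err}(\alpha)\le\min\left\{\exp(-2\eta\gamma^2\tau),\ 2\exp\left(-\frac{c_d\,(\eta\gamma)^{\frac{2d}{d+1}}\,\tau}{\big(\log\frac1{\eta\gamma}\big)^{\frac2{d+1}}}\right)\right\}.\tag{9}$$

(proof in Appendix)

The first term in (9) is the bound of Piro et al (2010). The second has the faster rate as soon as $\gamma^2\log^2(1/(\eta\gamma))\le c_d\,\eta^{d-1}$. For fixed coverage and up to logarithms, the number of rounds drops from $\gamma^{-2}$ to $\gamma^{-1}$ on the line, $\gamma^{-4/3}$ in the plane and $\gamma^{-3/2}$ in space.

For small coverage, the cap is useful. When $\eta\asymp k/m$, bound (8) is at most $\eta^{-1}\gamma^{-2d/(d+1)}\varepsilon^{-(d-1)/(d+1)}$, up to constants and logarithms.

# 3 Worst-case datasets

In this section, we test the above bounds against synthetic datasets on which weak indices always exist, but every accurate rule has many nonzero coefficients.

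## 3.1 A hard block

The construction starts from the discrepancy inequality of Alexander (1990), which Alon et al (2021) used to show that all labelings of a grid are weakly learnable by halfspaces. We need in addition to turn halfspaces into reciprocal neighborhoods, without raising the dimension, and to guarantee coverage.

**Lemma 3** *Let $N=n^d$, where the integer $n$ is large enough in terms of $d$. For arbitrarily large $k$, there is a training set in $\mathbb R^d$, of size between $k+1$ and $C_dk$, such that:*

*(a) for all weights of total $1$, some $j$ has $w(A_j)\ge c_d$ and $|\langle w,r_j\rangle|\ge c_dN^{-(d+1)/(2d)}$;*

*(b) every rule with at most $c_dN$ nonzero coefficients makes at least $k/10$ mistakes.* (proof in Appendix)

## 3.2 Optimality of CUNN

Placing hard blocks among easy clusters yields the general lower bound.

**Theorem 3** *Let $K\ge1$ be an integer, $0<\varepsilon\le c_d$ and $0<\theta\le c_d/K$. There are $k$ and a training set in $\mathbb R^d$, with $c_d/K\le k/m\le1/K$ and $\varepsilon m\ge1$, such that, for $\lambda$ as in Theorem 2:*

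*(a) for all nonzero weights, some index has advantage $\theta$ and meets the **WIA** with $\eta=c_d/K$ and $\gamma=c_d\theta/\lambda$;*

*(b) every leveraged rule with error at most $\varepsilon$ has at least $c_d\,\lambda^{\frac{d-1}{d+1}}\theta^{-\frac{2d}{d+1}}$ nonzero coefficients.* (proof in Appendix)

This bounds the number of rounds of every booster that leverages the prototypes returned by the oracle. Under assumption (2), bound (8) is therefore optimal in $\theta$, $\varepsilon$ and $k/m$ simultaneously, up to its logarithmic factors.

For a small fixed $\varepsilon$ we have $\lambda\asymp k/m\asymp\eta$, and the lower bound is of order $\eta^{-1}\gamma^{-2d/(d+1)}$. In this regime Theorem 1 is optimal under the **WIA** itself, up to a constant factor.

# 4 Conclusion

The quadratic dependence on the edge in the analysis of UNN is not intrinsic to leveraged nearest neighbors. In $\mathbb R^d$, pair steps and corrective moves bring the exponent down to $2d/(d+1)$, and no leveraged rule allows a smaller one.

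The gain shrinks as $d$ grows, and we have not optimized the constants, so the result matters mostly for low-dimensional descriptors. We do not know whether the logarithmic factors in (8) are necessary. Nor have we determined the optimal separate dependence on $\eta$ and $\gamma$ when both $\eta$ and $\varepsilon$ are small.

# 5 Appendix

*Proof of Lemma 1* Write $U=\operatorname{supp}v$ and $\delta=\delta(v)$. For (4), smoothness shows that the step changes $G$ by at most $-\delta\langle w,v\rangle+\delta^2\mu(U)/2=-\mathrm{gain}(v)$.

For (5), we have $V(q,z)-V(w,z)=\langle\nabla_qV(w,z),q-w\rangle-\mathrm{KL}(q\|w)$. The inner product is nonpositive for $q\in\Delta_\varepsilon$, because $w$ is the maximizer. Hence

$$V(q,z)\le G(\alpha)-\mathrm{KL}(q\|w)\qquad(q\in\Delta_\varepsilon).\tag{10}$$

The step therefore changes $G$ by at most

$$\max_q\big[-\delta\langle q,v\rangle-\mathrm{KL}(q\|w)\big]\le\log\sum_iw_ie^{-\delta v_i}=\log\big(1+w(U)(\cosh\delta-1-\delta\sinh\delta)\big).$$

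Since $\cosh\delta-1-\delta\sinh\delta\le-\delta^2/2$, this is at most $-\mathrm{gain}(v)$.

To prove (7), let $q$ be the maximizer at the midpoint. Apply (10) at $\alpha$ and at $\alpha'$, and add. As $V$ is affine in $z$, the right side of (7) is at least

$$\mathrm{KL}(q\|w)+\mathrm{KL}(q\|w')\ge-2\log\sum_i\sqrt{w_iw_i'}\ge2-2\sum_i\sqrt{w_iw_i'}.$$

The first inequality is Jensen's, and the last expression is the left side of (7). ∎

*Proof of Lemma 2* It suffices to prove the following claim. If $n'$ of the sets $A_j$ are at $\nu$-distance more than $\rho$ from each other and from $\emptyset$, then

$$n'\le C_dMH^{d-1}\rho^{-d}.\tag{11}$$

Indeed, the values of $b$ whose minimum exceeds $\rho$ form such a family, and we can choose $\rho$ so that the right side equals $n/2$.

If $d=1$, order the $n'$ prototypes along the line. Each example belongs to at most four symmetric differences of consecutive sets. So $(n'-1)\rho\le4M$, and (11) follows because $\rho\le M$ whenever $n'\ge1$.

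For $d\ge2$ we use two published results. We state them with weights. These forms follow from the unweighted ones by rounding the weights to rationals and replicating the elements.

- *Packing* (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose a set system has at most $C_dp^d$ traces on any $p$ elements, and its ground set has weight $M'\ge\rho$. Then a subfamily with pairwise distances above $\rho$ has at most $C_d(M'/\rho)^d$ members.
- *Sphere separator* (Miller et al, 1997). Suppose balls of total weight $M'$ in $\mathbb R^d$ cover each point with weight at most $H$. Then some sphere meets balls of weight at most $C_dH^{1/d}M'^{\,1-1/d}$, and leaves weight at most $\frac{d+1}{d+2}M'$ strictly on each side.

The system $\{A_j\}$ meets the trace condition. Indeed, $p$ balls in $\mathbb R^d$ determine $O(p^d)$ membership patterns, and excluding $j$ from $A_j$ adds at most $p$ traces.

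Define the *load* of a set of prototypes as the weight of the balls that contain at least one of them. Starting from all prototypes, split every set of load $M'>C_1H$ by a separator of these balls. For a large enough constant $C_1=C_1(d)$, each of the two parts has load at most $\frac{2d+3}{2d+4}M'$. The two loads sum to at most $M'(1+C_d(H/M')^{1/d})$.

Along any branch, the loads of the sets being split decrease geometrically and stay above $C_1H$. The product of the factors $1+C_d(H/M')^{1/d}$ along the branch is therefore bounded in terms of $d$. Consequently the final parts have loads $M_g\le C_1H$, with $\sum_gM_g\le C_dM$.

A part with $M_g<\rho$ contains no member of the family. Any other part contains at most $C_d(M_g/\rho)^d$ members, by packing. Summing over the parts gives (11). ∎

*Progress in one round* Let $w,\mu$ be the weights at the start of a round, and $j$ its index. Suppose that $|\langle w,r_j\rangle|\ge2s$ and $2\xi\|\mu\|_1\le s^2$.

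Since move (a) no longer applies, each old index $l$ has $\langle w,r_l\rangle^2\le2\xi\mu(A_l)\le s^2$. Hence $|\langle w,r_j-r_l\rangle|\ge s$. By **[I.1]** and Lemma 1, the round lowers $G$ by at least

$$\frac{s^2}{2\mu(A_j\triangle A)}\qquad\text{for }A=\emptyset\text{ and for every old }A=A_l.\tag{12}$$

No other operation of the algorithm increases $G$.

*Proof of Theorem 1* Each mistake has weight at least $|\psi'(0)|/m$, so $\|w\|_1\ge\varepsilon|\psi'(0)|$ at the start of every round. As $\|\mu\|_1=\beta$, bound (12) holds in each of the $\tau$ rounds of advantage $\theta$.

Apply Lemma 2 to the indices of these rounds, with $\nu=\mu$, $M=\beta$ and, by (3), $H=C_d\beta k/m$. The total decrease of $G$ is at most $\psi(0)$, so

$$\psi(0)\ge\frac\tau2\cdot\frac{s^2\,\tau^{1/d}}{C_d\,\beta\,(k/m)^{(d-1)/d}}.$$

Solving for $\tau$ gives the statement. ∎

*Proof of Theorem 2* Call a round *weak* if it has advantage $\theta$. Suppose that $\tau\ge1$ weak rounds have been completed without halting. Put

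$$N_0\doteq\lambda^{\frac{d-1}{d+1}}\theta^{-\frac{2d}{d+1}},\qquad L\doteq\lceil\log_2(1+\theta^{-2})\rceil,\qquad n\doteq\big\lceil N_0L^{-\frac{2d}{d+1}}\big\rceil.$$

In a weak round, $2\theta\le w(A_j)\le C_d\lambda$ by (3) and the cap. Thus $\theta^{-2}\ge N_0\ge c_d/\theta\ge c_dL^2$. It follows that

$$n\le2^L,\qquad nL^2\le C_dN_0L^{2/(d+1)}.\tag{13}$$

Consider $n$ successive weak rounds $t_1<\dots<t_n$. Let $D\doteq G(\alpha^{t_1-1})-G(\alpha^{t_n})$. We claim that

$$D\ge c_d/L^2.\tag{14}$$

We may assume that $D\le1/L^2$. The proof of the claim has three steps.

*Step 1: increments of the weights.* Let $w^{(a)}$ and $G_a$ be the weights and the objective at the start of round $t_a$, and let $u_a=\sqrt{w^{(a)}}$. For $a<b$, move (b) does not apply at the end of round $t_b-1$. So the midpoint of the two corresponding rules has objective at least $G_b-\xi$. Also, $G_a-G_b\ge2\theta^2\ge2\xi$, because $\mathrm{gain}(r_j)\ge2\theta^2$ in round $t_a$. Now (7) gives

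$$\|u_a-u_b\|_2^2\le G_a-G_b+2\xi\le2(G_a-G_b).\tag{15}$$

*Step 2: a common envelope.* We use the dyadic argument of Rademacher and Menshov. For $0\le p<L$, define entrywise

$$f_p\doteq\Big(\sum_{l\ge0:\ 1+(l+1)2^p\le n}\big(u_{1+(l+1)2^p}-u_{1+l2^p}\big)^2\Big)^{1/2}.$$

By (15) and telescoping, $\|f_p\|_2^2\le2D$. The binary expansion of $a-1$ writes $u_a-u_1$ as a sum of such increments, at most one for each $p$. Hence $u_a\le u_1+\sum_pf_p$ entrywise, for all $a$. The envelope $\nu_i\doteq\max_aw_i^{(a)}$ therefore satisfies

$$\|\nu\|_1\le\big(1+L\sqrt{2D}\big)^2<6.$$

Moreover $\nu_i\le1/(\varepsilon m)$. By (3), Lemma 2 applies to $\nu$ with $M=6$ and $H=C_d\lambda$.

*Step 3: close pairs.* In at least $n/2$ of the $n$ rounds, the new reciprocal neighborhood is within $\nu$-distance $C_d(\lambda^{d-1}/n)^{1/d}$ of $\emptyset$ or of an old one. In round $t_a$ we have $\mu=w^{(a)}\le\nu$. So (12), with $s=\theta$, yields

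$$D\ge c_d\,\theta^2\,n^{1+1/d}\,\lambda^{-(d-1)/d}=c_d\,(n/N_0)^{(d+1)/d}\ge c_d/L^2.$$

This proves (14), where we may take $c_d\le1$.

Now split the $\tau$ weak rounds into groups of $n$. Using (13), (14) and $L\ge3$, we obtain

$$G(\alpha)\le-\Big\lfloor\frac\tau n\Big\rfloor\frac{c_d}{L^2}\le\frac19-\frac{c_d\,\tau}{N_0L^{2/(d+1)}}.\tag{16}$$

Since the algorithm has not halted, $G(\alpha)\ge\log\varepsilon$. As $L\asymp\log(1/\theta)$, this gives (8). Together with (6), it proves (i).

For (ii), the error is zero if the algorithm has halted. Otherwise $\mathrm{err}(\alpha)\le e^{G(\alpha)}$ and $\lambda=1$, so (16) gives the second term of (9). The first term follows from Lemma 1, because the **WIA** implies $\mathrm{gain}(r_j)\ge2\eta\gamma^2$. ∎

*Proof of Lemma 3* We proceed in four steps.

*Step 1: a few hyperplanes.* Let $b_0=10^{-3}$. Let $p_1,\dots,p_N$ form a cubic grid of spacing $g=b_0/(n\sqrt d)$, with $\|p_i\|\le b_0$. Draw a unit vector $e$ and an offset $b\in[-b_0,b_0]$ uniformly, and let $v_i=\operatorname{sign}(\langle e,p_i\rangle-b)$.

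The probability that $v_i\ne v_l$ is a constant multiple of $\|p_i-p_l\|$. By rotation and scaling, $\|p\|$ is a constant multiple of $\int(1-\cos\langle\omega,p\rangle)\|\omega\|^{-d-1}d\omega$. So every $x\in\mathbb R^N$ with zero sum satisfies Alexander's inequality

$$\mathbb E\langle x,v\rangle^2=c_d\int_{\mathbb R^d}\Big|\sum_lx_l\exp(\mathrm i\langle\omega,p_l\rangle)\Big|^2\frac{d\omega}{\|\omega\|^{d+1}}\ge\frac{c_d}n\|x\|_2^2\ge\frac{c_d}{nN}\|x\|_1^2.$$

For the first inequality, restrict the integral to $[-\pi/g,\pi/g]^d$ and use Parseval's identity.

By the theorem of Batson et al (2012), there are $P\le4N$ vectors $v^{(1)},\dots,v^{(P)}$ in the support of $v$, and scalars $\sigma_a\ge0$, such that

$$\mathbb E\,vv^\top\preceq\sum_a\sigma_av^{(a)}v^{(a)\top}\preceq9\,\mathbb E\,vv^\top.$$

Taking traces gives $\sum_a\sigma_a\le9$. Hence $\max_a|\langle x,v^{(a)}\rangle|\ge c_d\|x\|_1/\sqrt{nN}$ when $x$ has zero sum. For general $x$, subtracting the mean changes both $\|x\|_1$ and $\langle x,v^{(a)}\rangle$ by at most $|\sum_ix_i|$. So the same bound holds for the larger of $|\sum_ix_i|$ and $\max_a|\langle x,v^{(a)}\rangle|$.

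For each $v^{(a)}$, fix a hyperplane that realizes it and avoids the grid. If $I$ is either side, then $\langle x,v^{(a)}\rangle=\pm(2\sum_{i\in I}x_i-\sum_ix_i)$. Taking the heavier side, we find for every $x$ a set $I$, either the whole grid or one of the $2P$ sides, such that

$$\sum_{i\in I}|x_i|\ge\frac{\|x\|_1}2,\qquad\Big|\sum_{i\in I}x_i\Big|\ge\zeta\|x\|_1,\qquad\zeta\doteq c_dN^{-\frac{d+1}{2d}}\le1.\tag{17}$$

*Step 2: the training set.* Fix a $0.01$-net $\mathcal N$ of the unit sphere and a large integer $Q$. Let $k\doteq NQ-1+P+2|\mathcal N|$. The training set has four kinds of examples:

- the *core*: $Q$ copies of each $p_i$, with a common label chosen in Step 4;
- the *cutters*: for each of the $2P$ sides $\{p:\langle e,p\rangle>b\}$, the point $te$ with $t=b+\sqrt{1+b^2}$;
- the *guards*: two copies of $0.99\,e$ for each $e\in\mathcal N$;
- the *ballast*: $k+1$ copies of $1.2\,e$ for each $e\in\mathcal N$.

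All examples outside the core are positive. Cutters and guards together form the *shell*. For large $Q$, the shell has at most $k$ points, $k\le2NQ$, and the total size is at most $C_dk$.

Since $t^2-1=2bt$, we have $\|te-p_i\|^2<1+\|p_i\|^2$ exactly when $\langle e,p_i\rangle>b$. The neighborhoods are therefore as follows.

- The ball of radius $\sqrt{1+\|p_i\|^2}$ around a core example contains the rest of the core, all guards, the $P$ cutters whose side contains $p_i$, and nothing else. These are its $k$ neighbors.
- A shell example has a ballast cluster within distance $0.25$, so it has no neighbor in the core. It also has a guard other than itself within distance $0.03$. Only shell points are that close, so this guard is a neighbor.
- The neighbors of a ballast example are the other points of its cluster.

These facts rest on strict inequalities. They survive a small generic perturbation, which we apply to remove all ties.

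*Step 3: weak indices.* Let $W_c$, $W_s$ and $W_b$ be the weights of the core, the shell and the ballast. There are three cases.

If $W_b\ge1/3$, take the lightest point $j$ of the heaviest ballast cluster. It votes on positive examples only, so $\langle w,r_j\rangle=w(A_j)\ge1/(6|\mathcal N|)$.

Suppose next that $W_b<1/3$ and $W_s\ge\zeta/6$. Some guard votes on the whole core and on shell weight at least $W_s/(2|\mathcal N|)$. The lightest core point votes exactly on the rest of the core. For large $Q$, the values of $\langle w,r_j\rangle$ at these two indices differ by at least

$$\frac{W_s}{2|\mathcal N|}-\frac1{NQ}\ge\frac{W_s}{4|\mathcal N|}.$$

One of them thus has $|\langle w,r_j\rangle|\ge W_s/(8|\mathcal N|)\ge c_d\zeta$. Its coverage is at least $\max\{W_c/2,\,W_s/(8|\mathcal N|)\}\ge c_d$.

Finally, suppose that $W_b<1/3$ and $W_s<\zeta/6$, so that $W_c\ge1/3$. Apply (17) with $x_i$ the signed weight of the copies of $p_i$. Let $j$ be the cutter of $I$, or any guard if $I$ is the whole grid. Then $w(A_j)\ge1/6$ and $|\langle w,r_j\rangle|\ge\zeta/3-W_s\ge\zeta/6$. This proves (a), whatever the labels of the core.

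*Step 4: hard labels.* Let $s=\lfloor c_0N\rfloor$, and consider a rule with at most $s$ nonzero coefficients. On the core examples whose own coefficient is zero, its score is a function $f$ of the grid point. This function is a constant plus a combination of at most $s$ indicators of sides.

There are at most $8N$ sides. By Sauer's lemma, the number of patterns $([f(p_i)>0])_{i\le N}$ is therefore at most

$$(8\mathrm eN/s)^s\,(\mathrm eN/(s+1))^{s+1}\le2^{N/10},$$

for a small absolute $c_0$ and large $N$. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements. So some labeling of the grid differs from every pattern in more than $N/4$ places. With this labeling, every such rule makes at least $QN/4-s\ge QN/5\ge k/10$ mistakes. ∎

*Proof of Theorem 3* Let $C_2k$ be the size bound of Lemma 3, with $C_2\ge2$. Put $J\doteq\lceil41C_2\varepsilon K\rceil$, so that $1\le J\le K$ for $\varepsilon\le c_d$. Let $N=n^d$ be the largest value for which Lemma 3(a) guarantees $|\langle w,r_j\rangle|\ge4J\theta$. Since $J\theta\le K\theta\le c_d$, this $N$ is large enough for the lemma, and $N\asymp(J\theta)^{-2d/(d+1)}$.

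Take $k\ge1/\varepsilon$. Place, far apart and in generic position, $J$ copies of the hard block and $K$ clusters of $k+1$ positive examples. Then $Kk\le m\le2C_2Kk$, and $J\asymp\max\{1,\varepsilon K\}\asymp1/\lambda$.

Consider weights of total $1$. If the hard blocks carry at least half, one of them has weight $W\ge1/(2J)$. Lemma 3(a) gives an index with $c_dW\le w(A_j)\le W$ and $|\langle w,r_j\rangle|\ge4J\theta W$. It has advantage $\theta$, and it meets the **WIA** with coverage $c_d/K$ and edge $2J\theta\ge c_d\theta/\lambda$.

Otherwise, the lightest point $j$ of the heaviest positive cluster has $\langle w,r_j\rangle=w(A_j)\ge1/(4K)\ge2\theta$. It satisfies the same requirements. This proves (a).

A rule with error at most $\varepsilon$ makes at most $\varepsilon m<Jk/20$ mistakes. So at least $J/2$ hard blocks contain fewer than $k/10$ mistakes each. By Lemma 3(b), the number of nonzero coefficients is at least

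$$c_dJN\asymp\lambda^{\frac{d-1}{d+1}}\theta^{-\frac{2d}{d+1}}.\qquad∎$$
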